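# Under a Gaussian Prior, Learning Linear Quadratic Regulators with $O(\sqrt T)$ Regret Takes Three Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal Bayesian regret for learning a linear quadratic regulator (LQR) whose system matrices have an untruncated Gaussian prior. In every state dimension, the rate is decided by the number $m$ of inputs. It is $T^{T/2}e^{O(T)}$ for $m=1$, $T^{\Theta(\sqrt T)}$ for $m=2$, and $\Theta(\sqrt T)$ for $m\ge3$. With two inputs, a controller that knows the system has polynomial expected cost, so the superpolynomial growth is caused by learning alone. With three or more, the optimal rate is attained by an approximate Thompson sampling algorithm that is given no horizon, no stabilizing controller and no bound on the system. The noise need not be Gaussian or log-concave.

## 1 Introduction

A controller that learns must trade the cost of exploration against the cost of acting on a poor model. The Bayesian formulation measures this trade-off by averaging regret over a prior, and Thompson sampling (TS) addresses it by acting on a model drawn from the posterior. For LQR, the standard prior on the system matrices is Gaussian.

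Existing regret guarantees do not cover this prior. A Gaussian distribution gives positive mass to unstable systems that are arbitrarily close to uncontrollable. The available analyses remove these systems, either by truncating the prior or by using bounds that hold only on a compact set. Because the cost is unbounded, the removed systems can dominate the expectation however unlikely they are. We determine what happens when they are kept.

### 1.1 Related work

**Thompson sampling:** Bayesian regret $\tilde O(\sqrt T)$ is proved in [2, 3] for a Gaussian prior truncated to a compact set in which the optimal gain of every system stabilizes every other. Frequentist bounds for TS appear in [4, 5]. For linear bandits, untruncated Gaussian priors allow $\tilde O(\sqrt T)$ regret in every dimension [6].

**Optimism and certainty equivalence:** The $\tilde O(\sqrt T)$ bounds of [7–12] require a stabilizing controller or known bounds on the system. Their constants grow with the Riccati solution $P$ or with similar condition numbers. Under a Gaussian prior, $|P|$ has moments only of order below $m/2$, which obstructs averaging such bounds.

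**Lower bounds and random systems:** Local minimax rates are studied in [10, 13, 14]. Tsiamis et al. [15] observe that worst-case complexity is unbounded near uncontrollability, and they restrict attention to classes bounded away from it. Controllability of random systems is studied in [16, 17]. We know of no earlier result on the optimal regret under a prior of full support.

**Comparison with [1]:** Our starting point is the work of Kim, Kim, Park and Yang. They combine a preconditioned Langevin sampler, one excitation per episode, and rejection of samples outside a fixed admissible set. They state an $O(\sqrt T)$ bound for a Gaussian prior, but their proof uses bounds on the true system that are available only on the admissible set. Proposition 5.5 shows that the bound cannot hold as stated. We keep their three components, let the admissible set grow, and tie the excitation to its size.

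### 1.2 Contributions

For every state dimension, we prove upper and lower bounds that give the following rates.

| Inputs | Optimal Bayesian regret |
|---|---|
| $m=1$ | $\exp\big(\tfrac12T\log T+O(T)\big)$ |
| $m=2$ | $\exp\big(\Theta(\sqrt T\log T)\big)$ |
| $m\ge3$ | $\Theta(\sqrt T)$ |

A heuristic explains the table. Stabilizing a mode $y_{t+1}=ay_t+b^\top u_t+w_t$ with $a>1$ costs about $|b|^{-2}$, which is integrable at $b=0$ exactly when $m\ge3$. For $m=2$, all dyadic scales of $|b|$ between $a^{-T}$ and $1$ contribute equally, so the learner has to search them all. If it multiplies its input by $a^k$ at each step, it can overshoot by that factor. The search also takes $T/k$ steps, during which the state grows by $a^{T/k}$. The two losses balance at $k=\sqrt T$.

The main difficulty is the upper bound for $m=3$, where the regret must grow more slowly than the cube of the inverse controllability margin. We achieve this by estimating and regularizing in coordinates defined by the controllability Gramian.

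## 2 Preliminaries

### 2.1 Linear-quadratic regulators

Consider
$$x_{t+1}=\theta_*z_t+w_t,\qquad \theta_*=[A_*\ \,B_*],\qquad z_t=(x_t,u_t)\in\mathbb R^n\times\mathbb R^m,\qquad x_1=0 .$$
The stage cost is $x_t^\top Qx_t+u_t^\top Ru_t$ with known $Q,R\succ0$. Our assumptions are invariant under linear changes of the state and input coordinates, so we take the cost to be $|z_t|^2$.

We write $|\cdot|$ for Euclidean and spectral norms, $|x|_P^2=x^\top Px$, and $\langle\theta\rangle=2+|\theta|$. Positive constants $c,C$ may change between occurrences. They depend only on $n$, $m$, the noise law, the prior and the sampler.

**Assumption 2.1.** The $w_t$ are i.i.d. and independent of $\theta_*$, with mean zero, covariance $\mathbf W$ and known density $p_w$. Moreover, $\mathbb Ee^{c|w_t|^2}<\infty$ and $\mathrm{KL}(p_w\,\|\,p_w(\cdot-v))\le C|v|^2$ for all $v$.

This includes the strongly log-concave, log-smooth noise of [1]. Let $\Pr_\theta$ be the law of the process under a given policy when $\theta_*=\theta$. For the history up to $(x_t,u_t)$, the chain rule gives
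$$\mathrm{KL}({\Pr}_\theta\,\|\,{\Pr}_{\theta'})\le C\,\mathbb E_\theta\sum_{s<t}|(\theta-\theta')z_s|^2. \tag{1}$$
Since $w_t$ has a density, there is $c_0>0$ such that
$$\Pr(|v^\top w_t+r|\ge c_0)\ge\tfrac12\qquad\text{for all } |v|=1,\ r\in\mathbb R. \tag{2}$$

A *trajectory of $\theta$* is a sequence $(z_t)_{t\ge0}$ with $x_{t+1}=\theta z_t$. For stabilizable $\theta$, the least total cost of a trajectory from $x$ is $|x|_P^2$, where $P=P(\theta)$ solves the Riccati equation. Put
$$\Psi=I+B^\top PB,\qquad K(\theta)=-\Psi^{-1}B^\top PA,\qquad J(\theta)=\operatorname{tr}(\mathbf WP).$$
Completing the square shows that every policy satisfies
$$\mathbb E_\theta\sum_{t\le T}|z_t|^2\le TJ(\theta)+\mathbb E_\theta\sum_{t\le T}r_t,\qquad r_t=|u_t-K(\theta)x_t|_\Psi^2. \tag{3}$$

We measure controllability by
$$\mathcal C(\theta)=[B\ \ AB\ \cdots\ A^{n-1}B],\qquad \Sigma(\theta)=(\mathcal C\mathcal C^\top)^{1/2},\qquad \Gamma(\theta)=\max\{1,|\Sigma^{-1}|\},$$
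with $\Gamma=\infty$ for uncontrollable systems. We also use
$$g(\theta)=\min\Big\{1,\ \min_i\big||\lambda_i(A)|-1\big|\Big\}.$$
A star or a tilde on any of these quantities refers to $\theta_*$ or to a sample $\tilde\theta$.

### 2.2 Online learning of LQR

**Assumption 2.2.** The prior has a density $p_1$ with $ce^{-C|\theta|^2}\le p_1(\theta)\le Ce^{-c|\theta|^2}$.

Every nondegenerate Gaussian prior qualifies.

Policies are causal and may be randomized. Let $|x|^2_{P_j}$ be the least cost of the first $j$ stages of a trajectory from $x$, with $P_0=0$. A controller that knows $\theta$ has optimal expected $T$-stage cost $V_T(\theta)=\sum_{j<T}\operatorname{tr}(\mathbf WP_j)$. Define
$$R_\pi(T,\theta)=\mathbb E_\theta\sum_{t\le T}|z_t|^2-V_T(\theta)\ge0,\qquad R_\pi(T)=\mathbb E\,R_\pi(T,\theta_*),\qquad R^*(T)=\inf_\pi R_\pi(T).$$

The benchmark in [1–3] is $TJ$ instead of $V_T$. By Proposition 4.2, the two Bayesian regrets differ by $O(T^{1/4})$ when $m\ge3$. When $m\le2$, the benchmark $TJ$ has infinite mean and cannot be used.

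## 3 Online Learning Algorithm

### 3.1 Excitation and approximate posterior sampling

A *burst of amplitude $U$* starts with $n$ zero inputs. Then, for $i=1,\dots,m$, it applies $Ue_i$ followed by $n$ zero inputs. Its length is $\ell=n+m(n+1)$. We say that $\theta$ *fits* a burst *at level $\xi$* if
$$\langle\theta\rangle\le\xi\qquad\text{and}\qquad |x_{t+1}-\theta z_t|\le\xi\ \text{ at every step of the burst.}$$

After each burst, we draw a sample $\tilde\theta$ using the history and fresh randomness.

**Assumption 3.1.** The least level at which $\tilde\theta$ fits the preceding burst has $L^p$ norm at most $C\sqrt p$ for all $p\ge2$, uniformly over bursts.

Exact posterior sampling satisfies this assumption. Indeed, $\tilde\theta$ and $\theta_*$ then have the same joint law with the history, and the residuals of $\theta_*$ are $\ell$ independent copies of the noise.

In the setting of [1], their Langevin sampler also satisfies it. By [1, Proposition 4.1], that sampler can be coupled with an exact sample so that the difference $\Delta$ obeys
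$$\Big\|\Big(|\Delta|_F^2+\sum_{s<t}|\Delta z_s|^2\Big)^{1/2}\Big\|_{L^p}\le C\sqrt p .$$

### 3.2 Algorithm

For controllable $\theta$ and $0\le\mu\le1$, let $K_\mu(\theta)$ be the LQR gain for the stage cost
$$|x|^2+|u|^2+\mu^2|\Sigma(\theta)^{-1}x|^2 .$$
The extra term speeds up weakly controllable modes near the unit circle, which would otherwise be very sensitive to model error.

**Algorithm 1** ($m\ge3$). Set $\delta=1/(28n)$ and $G_1=2$. Episode $k=1,2,\dots$ starts at time $t_k$ and proceeds as follows.

1. Set
$$U_k=2^kG_k^{3/2-2\delta},\qquad \mu_k=2^{-k}G_k^{-1/2+3\delta},\qquad T_k=16^k+\lceil4^kG_k\rceil .$$
2. Apply a burst of amplitude $U_k$. At time $s_k=t_k+\ell$, draw $\tilde\theta_k$.
3. If $\Gamma(\tilde\theta_k)>G_k$, *reject*: set $G_{k+1}=G_k^{1+\delta}$ and end the episode.
4. Otherwise, *accept*: set $G_{k+1}=G_k$, and apply $u_t=K_{\mu_k}(\tilde\theta_k)x_t$ as long as $t<s_k+T_k$ and $|x_t|\le U_k^4(1+|x_{s_k}|)$.

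With fewer inputs, some systems are too expensive to stabilize. Before giving up on them, the learner must cancel the effect of its own excitation.

**Algorithm 2** ($m\le2$, known $T$). Let $C_1$ be the constant of Proposition 4.4 and let $C_2$ be a sufficiently large constant. Set $\kappa=\lceil\sqrt T\rceil$ and $\bar U=(C_2T)^{T/2}$.

1. For $k=1,\dots,\kappa$, apply a burst of amplitude $U_k=\bar U^{k/\kappa}$ and draw $\tilde\theta_k$. If $\Gamma(\tilde\theta_k)\le T^{-C_1}U_k$, accept and use the gain $K_1(\tilde\theta_k)$ for all remaining steps.
2. If all samples are rejected, let $s=\kappa\ell+1$ and $[\tilde A\ \tilde B]=\tilde\theta_\kappa$. Apply the least-norm inputs $u_s,\dots,u_{s+n-1}$ that solve
$$\sum_{t<s+n}\tilde A^{s+n-1-t}\tilde Bu_t=0,$$
and apply zero afterwards.

Throughout Algorithm 2, any prescribed input of norm above $\bar U^2$ is replaced by zero.

## 4 Concentration Properties

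### 4.1 Controllability under the prior

The first result bounds the probability of near-uncontrollability. Its second part controls the systems that also have an eigenvalue close to the unit circle.

**Proposition 4.1.** Suppose $\theta$ has a density bounded by $Ce^{-c|\theta|^2}$. Then
$$\Pr(\Gamma>s)\le Cs^{-m}\log^Cs\quad(s\ge3),\qquad \mathbb E[\Gamma^qg^{-1/2}]<\infty\quad(0\le q<m).$$

This yields the following properties of the two benchmarks.

**Proposition 4.2.** Suppose Assumptions 2.1 and 2.2 hold.

- (a) If $m\ge3$, then $0\le\mathbb E[TJ(\theta_*)-V_T(\theta_*)]\le CT^{1/4}$.
- (b) If $m\le2$, then $\mathbb EJ(\theta_*)=\infty$.
- (c) If $m=2$, then $\mathbb EV_T(\theta_*)\le T^C$.

The proofs are in Appendices A.1 and A.2.

### 4.2 Concentration of the sampled parameters

The next two results are deterministic, and their constants depend only on $n$ and $m$. The first is a quantitative statement in the spirit of the fundamental lemma of Willems et al. [18]. It holds however large the state is when the burst begins.

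**Proposition 4.3.** Suppose $\theta=[A\ B]$ and $\theta'=[A'\ B']$ both fit a burst of amplitude $U$ at level $\xi$. Then
$$|(A'-A)\Sigma(\theta)|+|B'-B|\le\frac{\xi^C}U,\qquad |A'^jB'-A^jB|\le\frac{\xi^{C(j+1)}}U\quad(j\ge0).$$
In particular, $|\mathcal C(\theta)-\mathcal C(\theta')|$ and $|\Gamma(\theta)^{-1}-\Gamma(\theta')^{-1}|$ are at most $\xi^C/U$.

### 4.3 Performance of the sampled gain

It is known that the loss from a misspecified model is quadratic in the model error [9, 10]. We need a version with much smaller dependence on controllability.

**Proposition 4.4.** There is a constant $C_1\ge1$ with the following property. Suppose $\theta_*$ and $\tilde\theta$ fit a burst of amplitude $U$ at level $\xi$. Suppose also that $\Gamma(\tilde\theta)\le G$, $0<\mu\le1$, and
$$U\ge G/\mu,\qquad U\ge\xi^{C_1}G\min\{G,1/\mu\}. \tag{4}$$
Then $\Gamma_*\le2G$. Define
$$F=\Sigma_*^{-1}\big(A_*+B_*K_\mu(\tilde\theta)\big)\Sigma_*,\qquad D=\big(K_\mu(\tilde\theta)-K(\theta_*)\big)\Sigma_*,\qquad H=\min\{\Gamma_*,g_*^{-n}\}.$$
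These satisfy
$$|F^j|\le\frac{\xi^C}\mu e^{-j\mu^2\xi^{-C}},\qquad \sum_{j\ge0}|F^j|^2\le\frac{\xi^C}{\mu^2},\qquad \sum_{j\ge0}|DF^j|^2\le\xi^C\min\{1,\mu H\}^2. \tag{5}$$

Propositions 4.3 and 4.4 are proved in Appendices A.3 and A.4.

## 5 Regret Bounds

Throughout this section, Assumptions 2.1 and 2.2 hold, and the algorithms use any sampler satisfying Assumption 3.1.

**Theorem 5.1.** If $m\ge3$, Algorithm 1 satisfies $R_\pi(T)\le C\sqrt T$ for all $T$.

**Theorem 5.2.** If $m\le2$, Algorithm 2 satisfies $R_\pi(T)\le T^{C\sqrt T}(C_2T)^{(2-m)T/2}$ for all large $T$.

**Theorem 5.3.** For all large $T$, every policy satisfies $R_\pi(T)\ge c\sqrt T$. Moreover,
$$\log R_\pi(T)\ge\begin{cases}\frac12T\log T-CT,& m=1,\\[2pt] \frac12\sqrt T\log T-C\sqrt T,& m=2.\end{cases}$$

The proofs are in Appendices A.5–A.7. Together they give the main result.

**Theorem 5.4.** For every $n\ge1$, as $T\to\infty$,
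$$R^*(T)=\begin{cases}T^{T/2}e^{O(T)},&m=1,\\ T^{\Theta(\sqrt T)},&m=2,\\ \Theta(\sqrt T),&m\ge3.\end{cases}$$

Two features of our algorithms are necessary: the gains must be unbounded, and for $m=2$ the horizon must be known.

**Proposition 5.5.**

- (a) Suppose $u_t=K_tx_t+\nu_t$, where $|K_t|\le M$ for a constant $M$ and $\nu_t$ is fresh zero-mean noise. Then the expected $T$-stage cost is at least $T^Te^{-C_MT}$ for large $T$.
- (b) If $m=2$, every policy that does not depend on $T$ has $\limsup_{T\to\infty}T^{-1}\log R_\pi(T)=\infty$.

The proof is in Appendix A.8. Part (a) applies to Algorithm 1 of [1], so the conclusion of [1, Theorem 5.2] fails for its Gaussian prior when $m\ge3$.

**Remark 5.6.** The threshold at three inputs is not caused by Gaussian tails. Theorem 5.1 uses only the upper bound in Assumption 2.2, so it covers the uniform prior on any ball. For a sufficiently large centered ball, taking $a=n+1$ in Appendix A.7 gives $R^*(T)\ge e^{cT}$ for $m=1$ and $R^*(T)\ge e^{c\sqrt T}$ for $m=2$.

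## 6 Concluding Remarks

Under a Gaussian prior, LQR can be learned with polynomial Bayesian regret if and only if there are at least three inputs. In that case, approximate TS with a growing admissible set attains the optimal rate $\sqrt T$.

We have not tracked how the constants depend on the dimensions, and we have not identified the constant in the exponent for $m=2$. We also do not know whether TS attains the rate $\sqrt T$ for $m\ge3$ under this prior without excitation or regularization.

## Appendix A. Proofs

### A.1 Proof of Proposition 4.1

The density is dominated by a multiple of a centered isotropic Gaussian density. Multiplying $\theta$ by a fixed positive scalar changes $\Gamma$ by a bounded factor. For the tail bound, we may therefore assume that the entries of $\theta$ are i.i.d. standard Gaussian. Put $\epsilon=1/s$.

Fix a unit vector $v=v_1$. Following the reduction of Trotter [20], let $h_jv_{j+1}$ be the component of $A^\top v_j$ orthogonal to $v_1,\dots,v_j$, where $h_j>0$, $|v_{j+1}|=1$ and $j<n$. Given $A^\top v_1,\dots,A^\top v_{j-1}$, the vector $A^\top v_j$ is standard Gaussian. Hence the $h_j\sim\chi_{n-j}$ are independent. Also,
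$$(A^\top)^jv\in h_1\cdots h_j\,v_{j+1}+\operatorname{span}(v_1,\dots,v_j).$$
Given $A$, the vectors $B^\top v_j$ are i.i.d. standard Gaussian in $\mathbb R^m$. Conditioning on them successively gives, for $0\le\beta<1$,
$$\Pr\big(|\mathcal C^\top v|\le2\epsilon\mid A\big)\le C\epsilon^m\prod_{j=1}^{n-1}\min\Big\{1,\frac{\epsilon}{h_1\cdots h_j}\Big\}\le C\epsilon^{m+(n-1)\beta}\prod_{j=1}^{n-1}h_j^{-(n-j)\beta}.$$
We have $\mathbb Eh_j^{-(n-j)\beta}\le C/(1-\beta)$. Choosing $1-\beta=1/\log s$ yields
$$\Pr(|\mathcal C^\top v|\le2\epsilon)\le C\epsilon^{m+n-1}\log^{n-1}s .$$

Outside an event of probability $s^{-m}$, we have $|\mathcal C|\le L:=C\log^{n/2}s$. If also $\Gamma>s$, then some point $v$ of a fixed $\epsilon/L$-net of the unit sphere has $|\mathcal C^\top v|\le2\epsilon$. The net can be chosen with at most $C(L/\epsilon)^{n-1}$ points. A union bound proves the tail estimate.

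For the second claim, substitute $A/r$ for $A$ in the expectation, where $r\in[1,2]$. Since $\Gamma([A/r\ \,B])\le2^n\Gamma([A\ \,B])$,
$$\mathbb E[\Gamma^qg^{-1/2}]\le C\int\Gamma(\theta)^q\Big(1+\sum_i\big||\lambda_i(A)|-r\big|^{-1/2}\Big)e^{-c|\theta|^2/4}\,d\theta .$$
The integral of the bracket over $r\in[1,2]$ is bounded uniformly in $A$. Average over $r$ and apply the tail estimate. ∎

### A.2 Proof of Proposition 4.2

(a) By Lemmas B.1(c) and B.3,
$$0\le TJ-V_T=\sum_{j<T}\operatorname{tr}\big(\mathbf W(P-P_j)\big)\le\langle\theta\rangle^C\Gamma^2\sum_{j<T}\min\Big\{1,\frac\Gamma{j+1}\Big\}\le\langle\theta\rangle^C\Gamma^{11/4}T^{1/4}.$$
The coefficient is integrable by Proposition 4.1 and Hölder's inequality.

(b) Apply Lemma B.4(a) and (c), and note that $\int_{|b|\le1}|b|^{-2}\,db=\infty$ for $m\le2$.

(c) We have $V_T\le TJ\le T\langle\theta\rangle^C\Gamma^2$. Zero control gives $V_T\le CT^2\langle\theta\rangle^{2T}$. By the second bound, the event $\langle\theta_*\rangle>T$ contributes $O(1)$. On its complement, $V_T\le T^C\min\{\Gamma,T^T\}^2$. For $m\le2$, Proposition 4.1 gives
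$$\mathbb E\min\{\Gamma_*,s\}^2\le Cs^{2-m}\log^Cs\qquad(s\ge3), \tag{6}$$
and the claim follows. ∎

### A.3 Proof of Proposition 4.3

Write $\theta'-\theta=\Delta=[\Delta_A\ \Delta_B]$. Then $|\Delta|\le2\xi$, and $|\Delta z_t|\le2\xi$ during the burst. Let $s$ be the time at which $u_s=Ue_i$. The $n$ inputs before it and the $n$ inputs after it vanish. Since $\theta$ fits the burst, for $|j|\le n$ we have
$$\big|x_{s+j}-A^{n+j}x_{s-n}-\mathbf 1_{j\ge1}UA^{j-1}Be_i\big|\le\xi^C.$$

Put $f_j=\Delta_AA^{n+j}x_{s-n}$. The bounds on $\Delta z_{s+j}$ for $-n\le j<0$ give $|f_j|\le\xi^C$ for these $j$. By the Cayley–Hamilton theorem, $(f_j)$ obeys a linear recurrence of order $n$ with coefficients at most $\xi^C$. Hence $|f_j|\le\xi^C$ for $0\le j\le n$ as well.

The bounds on $\Delta z_{s+j}$ for $0\le j\le n$ now give $U|\Delta_Be_i|\le\xi^C$, and $U|\Delta_AA^{j-1}Be_i|\le\xi^C$ for $1\le j\le n$. Since $|\Delta_A\Sigma|=|\Delta_A\mathcal C|$, the first claim follows.

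Lemma B.1(a) extends this to $|\Delta_AA^jB|\le\xi^{C(j+1)}/U$ for all $j$. The second claim then follows from
$$A'^jB'-A^jB=A'^j\Delta_B+\sum_{i<j}A'^{\,j-1-i}\Delta_AA^iB.$$
Finally, $\Gamma^{-1}=\min\{1,\sigma_n(\mathcal C)\}$ is 1-Lipschitz in $\mathcal C$. ∎

### A.4 Proof of Proposition 4.4

For large $C_1$, Proposition 4.3 gives $|\mathcal C_*-\tilde{\mathcal C}|\le1/(2G)\le\sigma_n(\tilde{\mathcal C})/2$. Thus $\frac14\tilde\Sigma^2\preceq\Sigma_*^2\preceq4\tilde\Sigma^2$. It follows that $\Gamma_*\le2G$, and that $|\Sigma_*^{-1}x|$ and $|\tilde\Sigma^{-1}x|$ agree within a factor of two.

On square-summable sequences, define
$$\|z\|_\mu^2=\sum_t\big(|z_t|^2+\mu^2|\tilde\Sigma^{-1}x_t|^2\big),\qquad \|z\|_*^2=\sum_t\big(|\Sigma_*^{-1}x_t|^2+|u_t|^2\big).$$
Then $\|z\|_*\le2\min\{G,1/\mu\}\|z\|_\mu$.

Let $\Delta=\theta_*-\tilde\theta$. Let $\mathcal Lz$ be the response of $\tilde\theta$ under the gain $K_\mu(\tilde\theta)$, started from zero, to the disturbances $(\Delta z_t)$. Lemma B.2 and Proposition 4.3 give $\|\mathcal Lz\|_\mu\le\xi^C(G/U)\|z\|_*$. By (4), for large $C_1$,
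$$\|\mathcal Lz\|_\mu\le\tfrac12\|z\|_\mu,\qquad \|\mathcal Lz\|_\mu\le\xi^C\mu\|z\|_*. \tag{7}$$

*Stability.* We use a small-gain argument, as in [19]. Fix $x_0$ with $|\Sigma_*^{-1}x_0|=1$. Let $\tilde z$ be the trajectory of $\tilde\theta$ from $x_0$ under $K_\mu(\tilde\theta)$. By Lemma B.1(b) and optimality, $\|\tilde z\|_\mu\le\xi^C$.

By (7), the equation $z'=\tilde z+\mathcal Lz'$ has a solution with $\|z'\|_\mu\le\xi^C$. This solution is the trajectory of $\theta_*$ from $x_0$ under the same gain. Hence $\Pi=\sum_j(F^j)^\top F^j$ satisfies
$$I\preceq\Pi\preceq\xi^C\mu^{-2}I,\qquad F^\top\Pi F=\Pi-I\preceq(1-\mu^2\xi^{-C})\Pi .$$
The first two bounds in (5) follow.

*Suboptimality.* Every square-summable trajectory $z$ of $\theta_*$, started from any $x$, satisfies
$$\|z\|_*\le\xi^CH\big(\|z\|_0+|\Sigma_*^{-1}x|\big). \tag{8}$$
With $\Gamma_*$ in place of $H$, this is immediate. For $g_*^{-n}$, put $\bar A=\Sigma_*^{-1}A_*\Sigma_*$. On the circle $|\zeta|=1$, Lemma B.1(b) gives
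$$|(\zeta I-\bar A)^{-1}|\le\frac{|\zeta I-\bar A|^{n-1}}{|\det(\zeta I-\bar A)|}\le\xi^Cg_*^{-n}.$$
Parseval's identity, applied to the recursion for $\Sigma_*^{-1}x_t$, then proves (8).

Let $z^*$ be the optimal trajectory of $\theta_*$ from $x_0$ for the original cost, and put $y=z'-z^*$. This is a trajectory of $\theta_*$ from zero, so optimality gives $\langle z^*,y\rangle_0=0$. Similarly, $y-\mathcal Ly$ is a trajectory of $\tilde\theta$ from zero, so $\langle\tilde z,y-\mathcal Ly\rangle_\mu=0$. Therefore
$$\begin{aligned}\|y\|_\mu^2&=\langle\mathcal Lz',y\rangle_\mu+\langle\tilde z,\mathcal Ly\rangle_\mu-\langle z^*,y\rangle_\mu\\&\le\xi^C\mu\big(\|z'\|_*\|y\|_\mu+\|y\|_*+\|z^*\|_*\|y\|_\mu\big)\le\xi^C\mu H\|y\|_\mu,\end{aligned}$$
by (7) and (8). Thus $\|y\|_0\le\xi^C\mu H$. Completing the square and using $\Psi_*\succeq I$, we obtain
$$\sum_j|DF^j\Sigma_*^{-1}x_0|^2\le\|z'\|_0^2-\|z^*\|_0^2=\|y\|_0^2 .$$
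The middle expression is also at most $\xi^C$. Summing over an orthonormal basis of vectors $\Sigma_*^{-1}x_0$ proves the last bound in (5). ∎

### A.5 Proof of Theorem 5.1

Call a family of random variables *tame* if it is bounded in $L^p$ for every finite $p$, uniformly in $k$ and $T$. The letters $Z,Z_k$ denote nonnegative tame variables that may change between occurrences. Finite sums, products and fixed positive powers of tame variables are tame. Write $\Gamma=\Gamma_*$ and
$$\Upsilon=\Gamma^{(3-\delta)/2},\qquad \Lambda=\Gamma^{3-\delta}g_*^{-1/4}.$$
We will prove the pathwise bound
$$\sum_{t\le T}r_t\le Z\Lambda\sqrt T. \tag{9}$$
By Proposition 4.1, $\Lambda\in L^{1+\delta/4}$ when $m\ge3$. The theorem then follows from (9), Hölder's inequality, (3) and Proposition 4.2(a).

**Step 1: good episodes.** Let $\xi_k$ be the least number such that $\theta_*$ and $\tilde\theta_k$ fit the $k$th burst at level $\xi_k$ and
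$$\sum_{j<T_k}|w_{s_k+j}|^2\le\xi_k^2T_k .$$
Our assumptions give $\|\xi_k\|_{L^p}\le C\sqrt p$. Put $\rho_k=2^kG_k$. Call episode $k$ *good* if $\xi_k^{C_0}\le\rho_k$, where $C_0$ is a large constant depending only on $n$ and $m$. Otherwise call it *bad*.

The parameter choices give
$$\rho_k\le U_k\le\rho_k^2,\qquad G_k/\mu_k\le U_k,\qquad 1/\mu_k\le\rho_k,\qquad T_k\le3\rho_k^4,$$
and
$$\min\Big\{\frac{U_k}{G_k\min\{G_k,1/\mu_k\}},\ \mu_k^2T_k\Big\}\ge\max\Big\{\frac{2^k}{G_k},\,G_k^\delta\Big\}\ge\rho_k^{\delta/3}. \tag{10}$$
For the last inequality, treat the cases $2^k\le G_k^2$ and $2^k>G_k^2$ separately. For large $C_0$, (10) shows that (4) holds in every good episode.

If a good episode is rejected, Proposition 4.3 gives $1/\Gamma\le1/G_k+1/(2G_k)$. Hence $G_k\le2\Gamma$.

If a good episode is accepted, then $\Gamma\le2G_k$ and (5) holds. Under the accepted gain, for $j\le T_k$,
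$$|x_{s_k+j}|\le\xi_k^C\frac{\Gamma}{\mu_k}\big(|x_{s_k}|+\sqrt{T_k}\big)\le\xi_k^CU_k^3(1+|x_{s_k}|)\le U_k^4(1+|x_{s_k}|).$$
So the episode runs to its full length. Moreover, (5) and (10) give
$$|F^{T_k}|\le\rho_k^2\exp(-\rho_k^{\delta/6})\le1/\rho_k, \tag{11}$$
because $\rho_k\ge2^{C_0}$.

**Step 2: bad and rejected episodes.** Let $\Xi=\sum_k2^{-k}\xi_k^{2C_0}$. Then $\|\Xi\|_{L^p}\le(Cp)^{C_0}$, so
$$\Pr(\Xi>s)\le C\exp(-cs^{1/C_0}).$$
In a bad episode, $\Xi\ge2^{-k}\rho_k^2\ge\rho_k$. Let $k_1$ be the last bad episode, or zero if there is none. Then $k_1\le\log_2\Xi$, and $\rho_k,\xi_k\le\Xi$ for all $k\le k_1$.

In these episodes, the lengths, amplitudes, gains and disturbances are at most $\Xi^C$. For the gains, this uses Lemma B.1(c). By the stopping rule in line 4 of Algorithm 1, all states and inputs in episode $k\le k_1$, as well as $x_{t_{k+1}}$, are at most $\Xi^C(1+|x_{t_k}|)$. They are therefore at most $\exp(C\log^2\Xi)$, which is tame. Put $X_k=|\Sigma_*^{-1}x_{t_k}|$. Lemma B.1(c) gives
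$$\sum_{t<t_{k_1+1}}r_t\le Z\Gamma^2,\qquad X_{k_1+1}\le Z\Gamma. \tag{12}$$

Every rejected episode has $G_k\le\max\{2\Gamma,\Xi\}$. Consequently,
$$G_\infty:=\sup_kG_k\le Z\Gamma^{1+\delta},\qquad U_k+\Gamma\le Z2^k\Upsilon. \tag{13}$$
In particular, $\mathbb EG_\infty<\infty$.

Let $N$ be $k_1$ plus the total number of rejections. After $j$ rejections, the threshold equals $2^{(1+\delta)^j}$. Markov's inequality and the tail bound for $\Xi$ thus give
$$\Pr(N\ge j)\le C\exp(-ce^{cj}). \tag{14}$$
It follows that $\xi_k^{CN}$ is tame. Indeed, by the Cauchy–Schwarz inequality,
$$\mathbb E\,\xi_k^{pCN}\le1+\sum_{j\ge1}(Cpj)^{Cpj}\Pr(N\ge j)^{1/2}<\infty .$$

**Step 3: the state.** Let $k>k_1$. By Lemma B.1(b),
$$|\Sigma_*^{-1}x_t|\le\xi_k^C(X_k+U_k+\Gamma)\qquad(t_k\le t\le s_k). \tag{15}$$
After an acceptance,
$$\Sigma_*^{-1}x_{s_k+j}=F^j\Sigma_*^{-1}x_{s_k}+\eta_j,\qquad \eta_j=\sum_{i<j}F^{j-1-i}\Sigma_*^{-1}w_{s_k+i}.$$

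Condition on $\theta_*$ and on everything up to the draw of $\tilde\theta_k$. Then $F$, $D$ and $T_k$ are fixed, and the future noise is i.i.d. The Marcinkiewicz–Zygmund inequality gives, for fixed matrices $M_i$ and $p\ge2$,
$$\Big\|\sum_iM_iw_i\Big\|_{L^p}\le C_p\Big(\sum_i|M_i|^2\Big)^{1/2}.$$
With $L_k=\min\{T,T_k\}$, this inequality and Minkowski's inequality yield
$$|\eta_{T_k}|^2\le Z_k\Gamma^2\sum_{j<T_k}|F^j|^2,\qquad \sum_{j<L_k}|D\eta_j|^2\le Z_kL_k\Gamma^2\sum_{j<T_k}|DF^j|^2. \tag{16}$$
In each bound, $Z_k$ is defined as the corresponding ratio, with $0/0=0$. Its moment bounds do not use the event that the episode is good.

By (5), $|\eta_{T_k}|\le Z_k\Gamma/\mu_k\le Z_kU_k$. Combining this with (11), (13) and (15) gives
$$X_{k+1}\le a_k(X_k+Z_k2^k\Upsilon),$$
where $a_k=1$ after an acceptance and $a_k=\xi_k^C$ after a rejection. Iterate from (12), with $\xi_0=2$. For $k>k_1$,
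$$X_k\le\Upsilon\sum_{j=0}^{k-1}2^jZ_j\max_{j\le i<k}\xi_i^{CN}\le Z_k2^k\Upsilon. \tag{17}$$
The last step holds because the maximum has $L^p$ norm at most $C_p(k-j)$, and $\sum_{j<k}2^{j-k}(k-j)\le2$.

**Step 4: the regret.** Let $k>k_1$. By Lemma B.1(c), (15) and (17), the burst contributes at most $Z_k4^k\Upsilon^2$ to $\sum_tr_t$. If the episode is accepted, then by (5) and (16) its remaining steps up to time $T$ contribute at most
$$Z_k4^k\Upsilon^2+Z_kL_k\Gamma^2\min\{1,\mu_kH\}^2 .$$
We bound the second term in two cases.

If $4^k\ge G_k$, then $L_k\le2\cdot16^k$. Since $G_k\ge\Gamma/2$ and $H\le\Gamma$,
$$L_k\Gamma^2\mu_k^2H^2\le2\cdot4^kG_k^{-1+6\delta}\Gamma^2H^2\le C4^k\Gamma^{2+6\delta}H .$$

If $4^k<G_k$, then $L_k\le\sqrt{TT_k}\le2^{k+1}\sqrt{TG_k}$. Use $\min\{1,\mu_kH\}^2\le\mu_kH$ and (13) to get
$$L_k\Gamma^2\mu_kH\le2\sqrt T\,G_k^{3\delta}\Gamma^2H\le Z\sqrt T\,\Gamma^{2+6\delta}H .$$

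Now $H\le\Gamma^{1-7\delta}g_*^{-7n\delta}$ and $7n\delta=1/4$, so $\Gamma^{2+6\delta}H\le\Lambda$. Also $\Gamma^2\le\Upsilon^2\le\Lambda$.

Let $k_0\ge1$ be the least integer with $16^{k_0}\ge T$. A good accepted episode of index at least $k_0$ lasts more than $T$ steps. Hence $t_k\le T$ implies $k\le k_0+N$. Together with (12), this gives
$$\sum_{t\le T}r_t\le\Lambda\Big(Z+\sum_kZ_k4^k\mathbf 1\{N\ge k-k_0\}+\sqrt T\sum_kZ_k\mathbf 1\{G_\infty>4^k\}\Big).$$
By (14) and the Cauchy–Schwarz inequality, the first sum has $L^p$ norm at most $C_p4^{k_0}\le C_p\sqrt T$. The second sum is tame because $\Pr(G_\infty>4^k)\le C4^{-k}$. This proves (9). ∎

### A.6 Proof of Theorem 5.2

Since $V_T\ge0$, it suffices to bound the expected cost. Let $\mathcal E$ be the event that $\langle\theta_*\rangle\le T$, that $|w_t|\le T$ for all $t\le T$, and that every sample fits its burst at level $T$. Then $\Pr(\mathcal E^c)\le CTe^{-cT^2}$. Inputs never exceed $\bar U^2$, so the total cost has $L^2$ norm at most $T^{CT}$. Thus $\mathcal E^c$ contributes $o(1)$.

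We now work on $\mathcal E$. The bounds below show that all prescribed inputs are at most $T^{C\sqrt T}\bar U$, so for large $T$ none is replaced by zero.

By Proposition 4.3, a rejection in round $j$ implies $U_j\le T^C\Gamma_*$. Both $U_1$ and the ratio of consecutive amplitudes are at most $T^{C\sqrt T}$. Hence the last burst, with index $k$, satisfies
$$U_k\le T^{C\sqrt T}\min\{\Gamma_*,\bar U\}.$$
The bursts take $O(\sqrt T)$ steps, so $|z_t|\le T^{C\sqrt T}U_k$ during them.

Suppose $\tilde\theta_k$ is accepted. Proposition 4.4 applies with $\xi=T$, $\mu=1$ and $G=T^{-C_1}U_k$, and it gives $\Gamma_*\le U_k$. By Lemma B.1(b), $|\Sigma_*^{-1}x_t|\le T^{C\sqrt T}U_k$ at the end of the bursts. By (5) and Lemma B.1, $|z_t|\le T^{C\sqrt T}U_k$ for all later $t\le T$.

Suppose instead that every sample is rejected. Then $\Gamma_*\ge T^{-C}\bar U$. By Lemma B.1(a), the cancellation equation has a solution of norm at most $T^{C\sqrt T}\bar U$. Subtracting that equation from the true dynamics gives
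$$x_{s+n}=\sum_{t<s+n}\big(A_*^{s+n-1-t}B_*-\tilde A^{s+n-1-t}\tilde B\big)u_t+\sum_{t<s+n}A_*^{s+n-1-t}w_t .$$
Proposition 4.3 with $U=\bar U$ yields $|x_{s+n}|\le T^{C\sqrt T}$. From then on, $|x_t|\le T^{C\sqrt T}\langle\theta_*\rangle^T$.

On $\mathcal E$, the total cost is therefore at most
$$T^{C\sqrt T}\Big(\min\{\Gamma_*,\bar U\}^2+\langle\theta_*\rangle^{2T}\mathbf 1\{\Gamma_*\ge T^{-C}\bar U\}\Big).$$
By (6), the first term in the bracket has mean at most $T^C\bar U^{2-m}$. For large $C_2$,
$$\langle\theta\rangle^{2T}p_1(\theta)\le C(C_2T)^Te^{-c|\theta|^2/2}=C\bar U^2e^{-c|\theta|^2/2}.$$
By Proposition 4.1, the second term also has mean at most $T^C\bar U^{2-m}$. ∎

### A.7 Proof of Theorem 5.3

**One or two inputs.** Choose
$$(a,k)=\big(\sqrt T,\lfloor T^{1/4}\rfloor\big)\ \text{ if } m=1,\qquad (a,k)=\big(T^{1/4},\lfloor\sqrt T\rfloor-1\big)\ \text{ if } m=2.$$
Define $U_t=a^{T-k^2-k+kt}$ for $0\le t\le k$. Then $U_0\ge1$ and $U_k=a^{T-k}$.

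Fix $\omega$ in Lemma B.4, and write $\Pr_b$ for the law under $\theta(\omega,b)$. The coordinate $y_t=v^\top x_t$ obeys
$$y_{t+1}=\lambda y_t+b^\top u_t+v^\top w_t .$$
Let $\tau$ be the first $t\le k$ with $|u_t|>U_t$, and let $\tau=k+1$ if there is none. Define
$$\mathcal E_t=\{\tau=t\}\quad(t\le k),\qquad \mathcal E_{k+1}=\{\tau=k+1,\ |y_{k+1}|\ge c_0a^{k-1}\}.$$
Under $\Pr_0$, we have $y_{k+1}=\sum_{t\le k}\lambda^{k-t}v^\top w_t$. Applying (2) to $w_1$ shows that the union of these events has probability at least $1/2$. Fix $t\le k+1$ with $\Pr_0(\mathcal E_t)\ge1/(4k)$.

To compute the probability of $\mathcal E_t$, we may apply zero in place of the prescribed inputs from time $\min\{\tau,t\}$ on. All applied inputs are then at most $U_{t-1}$. By (1), the divergence between the laws for $0$ and for $b$ is at most $Ck|b|^2U_{t-1}^2$. For a small constant $c_1$, Pinsker's inequality gives
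$${\Pr}_b(\mathcal E_t)\ge\frac1{8k}\qquad\text{whenever } |b|\le\beta:=\frac{c_1}{k^2U_{t-1}} .$$

If $t\le k$, the cost on $\mathcal E_t$ is at least $U_t^2=a^{2k}U_{t-1}^2$.

If $t=k+1$, let bars denote conditional means given the history up to $x_{k+1}$. Then
$$y_{k+1}=\lambda^{-(T-k-1)}\bar y_T-\sum_{s=k+1}^{T-1}\lambda^{-(s-k)}b^\top\bar u_s .$$
Here $\lambda^{-(T-k-1)}\le a/U_k$ and $|b|\le1/U_k$. By the Cauchy–Schwarz and Jensen inequalities, the conditional expected cost is at least $U_k^2y_{k+1}^2/(4a^2)$.

In both cases, the expected cost under $\Pr_b$ is at least $ca^{2k-4}U_{t-1}^2/k$ for all $|b|\le\beta$. On the annulus $\beta/2\le|b|\le\beta$, Lemma B.4(c) gives
$$V_T\le TJ\le Ta^Ck^4U_{t-1}^2 .$$
For large $T$, this is less than half of the cost bound. The annulus has volume $c\beta^m$. Since $m\le2$,
$$\int_{|b|\le1}R_\pi(T,\theta(\omega,b))\,db\ge ck^{-5}a^{2k-4}U_{t-1}^{2-m}\ge ck^{-5}a^{2k-4}U_0^{2-m}.$$
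Lemma B.4(a) now gives
$$R_\pi(T)\ge e^{-Ca^2}k^{-5}a^{2k-4+(2-m)(T-k^2-k)}.$$
Substituting $a$ and $k$ proves both superpolynomial bounds.

**The $\sqrt T$ bound.** We use the perturbation direction of [10, 13]. The gain $K$ is smooth near $\theta^0=[\frac12I\ \ 0]$, where $P=\frac43I$ and $K=0$. Let $E\in\mathbb R^{n\times m}$ have a one in position $(1,1)$ and zeros elsewhere. Put $\epsilon=T^{-1/4}$ and
$$\theta'=\theta+\epsilon E\,[-K(\theta)\ \ I].$$
At $\theta^0$, the derivative of $K$ in this direction is $-\frac23E^\top$. Hence there is a small ball $\mathcal O$ around $\theta^0$ on which, for large $T$, we have $|K(\theta')-K(\theta)|\ge\epsilon/2$. For large $T$, the map $\theta\mapsto\theta'$ is also injective on $\mathcal O$, with Jacobian determinant at least $1/2$.

Let $S_\theta=\sum_{t\le T/2}|u_t-K(\theta)x_t|^2$. If $v$ is a top right singular vector of $K(\theta')-K(\theta)$, then
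$$S_\theta+S_{\theta'}\ge\frac{\epsilon^2}8\sum_{t\le T/2}(v^\top x_t)^2 .$$
By (2), this is at least $2c_2\sqrt T$ with $\Pr_\theta$-probability at least $0.9$, for some $c_2>0$.

Suppose $\mathbb E_\theta S_\theta\le c_3\sqrt T$ with $c_3$ small. Markov's inequality gives $\Pr_\theta(S_{\theta'}\ge c_2\sqrt T)\ge0.8$. By (1), the divergence up to time $T/2$ is at most $C\epsilon^2\mathbb E_\theta S_\theta\le Cc_3$. So the same event has $\Pr_{\theta'}$-probability at least $0.7$. In all cases, therefore,
$$\mathbb E_\theta S_\theta+\mathbb E_{\theta'}S_{\theta'}\ge c\sqrt T .$$

Let $K^{(j)}=-(I+B^\top P_jB)^{-1}B^\top P_jA$. Completing the square over the finite horizon gives
$$R_\pi(T,\theta)\ge\mathbb E_\theta\sum_{t\le T}|u_t-K^{(T-t)}x_t|^2 .$$
Near $\theta^0$, Lemma B.3 gives $|K-K^{(T-t)}|\le C/T$ for $t\le T/2$. Also, $\mathbb E_\theta\sum_{t\le T}|x_t|^2\le R_\pi(T,\theta)+CT$. Thus $\mathbb E_\theta S_\theta\le3R_\pi(T,\theta)+1$ for large $T$, and likewise for $\theta'$. Integrate over $\mathcal O$, using that the prior density is bounded below near $\theta^0$ and that $R_\pi(T,\cdot)\ge0$. ∎

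### A.8 Proof of Proposition 5.5

(a) If $\sigma_n(A)\ge\sqrt T+M$ and $|B|\le1$, then
$$\mathbb E_\theta|x_{t+1}|^2\ge T\,\mathbb E_\theta|x_t|^2+\operatorname{tr}\mathbf W .$$
Hence $\mathbb E_\theta|x_T|^2\ge cT^{T-2}$. These systems have prior mass at least $e^{-C_MT}$.

(b) We may assume that every $\mathbb E|z_t|^2$ is finite. For $0<\gamma<1$, the sequence $\gamma^{j/2}\,\mathbb E[z_{j+2}\mid\theta_*,x_2]$ is a trajectory of $\sqrt\gamma\,\theta_*$ from $x_2=B_*u_1+w_1$. By Jensen's inequality,
$$\sum_t\gamma^t\,\mathbb E|z_t|^2\ge\gamma^2\,\mathbb E|x_2|^2_{P(\sqrt\gamma\,\theta_*)}\ge\gamma^2\,\mathbb EJ(\sqrt\gamma\,\theta_*).$$
The last expectation is infinite by Proposition 4.2(b), since $\sqrt\gamma\,\theta_*$ also satisfies Assumption 2.2. Hence $\limsup_t(\mathbb E|z_t|^2)^{1/t}=\infty$. Proposition 4.2(c) completes the proof. ∎

## Appendix B. Lemmas

### B.1 Gramian coordinates

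For controllable $\theta$ and $0\le\mu\le1$, write $\|z\|_\mu^2=\sum_{t\ge0}(|z_t|^2+\mu^2|\Sigma^{-1}x_t|^2)$. The constants in Lemmas B.1–B.3 depend only on $n$ and $m$.

**Lemma B.1.** Let $\langle\theta\rangle\le\xi$.

- (a) $A\mathcal C=\mathcal C\Omega$ for a matrix $\Omega$ with $|\Omega|\le\xi^C$.
- (b) If $\theta$ is controllable, then $|\Sigma|$, $|\Sigma^{-1}A\Sigma|$ and $|\Sigma^{-1}B|$ are at most $\xi^C$. From every $x$, there is a trajectory $\phi^0(x)$ that vanishes from time $n$ on and satisfies $\|\phi^0(x)\|_\mu\le\xi^C|\Sigma^{-1}x|$.
- (c) In that case, $|x|_P$ and $|K_\mu(\theta)x|$ are at most $\xi^C|\Sigma^{-1}x|$, and $|\Psi|\le\xi^C$.

*Proof.* Part (a) is the Cayley–Hamilton theorem, with $\Omega$ a block companion matrix.

The matrix $\bar{\mathcal C}=\Sigma^{-1}\mathcal C$ has orthonormal rows. Its first block is $\Sigma^{-1}B$, and $\bar A:=\Sigma^{-1}A\Sigma=\bar{\mathcal C}\Omega\bar{\mathcal C}^\top$. The inputs $(u_{n-1},\dots,u_0)=-\bar{\mathcal C}^\top\bar A^n\Sigma^{-1}x$ give $x_n=0$. This proves (b).

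For (c), the optimal cost is at most the cost of $\phi^0(x)$, and it is at least the squared norm of the first optimal input. Taking $x=Bu$ bounds $\Psi$. ∎

**Lemma B.2.** Let $\theta$ be controllable with $\langle\theta\rangle\le\xi$. If $x_0=0$, $x_{t+1}=\theta z_t+d_t$ and $u_t=K_\mu(\theta)x_t$, then
$$\|z\|_\mu^2\le\xi^C\sum_t|\Sigma^{-1}d_t|^2 .$$

*Proof.* Let $\mathcal N$ be the space of square-summable trajectories from zero. The unit delay $\mathsf S$ is an isometry that maps $\mathcal N$ into itself. The optimal trajectory $\phi(x)$ from $x$ is orthogonal to $\mathcal N$. Thus $\psi(x)=\phi^0(x)-\phi(x)$ is the projection of $\phi^0(x)$ onto $\mathcal N$. For $j\ge n$,
$$\langle\psi(x),\mathsf S^j\psi(x')\rangle_\mu=\langle\phi^0(x),\mathsf S^j\psi(x')\rangle_\mu=0,$$
because the last two sequences have disjoint supports.

By linearity,
$$z=\sum_t\mathsf S^{t+1}\phi^0(d_t)-\sum_t\mathsf S^{t+1}\psi(d_t).$$
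In each sum, terms whose indices differ by at least $n$ are orthogonal. Splitting the indices modulo $n$ gives $\|z\|_\mu^2\le4n\sum_t\|\phi^0(d_t)\|_\mu^2$. Apply Lemma B.1(b). ∎

### B.2 Finite-horizon costs

**Lemma B.3.** For stabilizable $\theta$ and $j\ge1$, we have $0\preceq P-P_j\preceq(|P|/j)P$. For controllable $\theta$, we also have $P-P_j\preceq(\langle\theta\rangle^C\Gamma/j)P$.

*Proof.* Clearly $P_j\preceq P$. Let $z$ be an optimal $j$-stage trajectory from $x$. Some $t<j$ has $|x_t|^2\le|x|_{P_j}^2/j$. Switching to $K(\theta)$ at that time proves the first bound.

For the second bound, assume $j\ge2$ and put $\alpha_t=\max\{0,1-t/(j-1)\}$. The sequence $(\alpha_tz_t)$ obeys the dynamics with disturbances $(\alpha_{t+1}-\alpha_t)x_{t+1}$. Their $\ell_2$ norm is at most $|x|_{P_j}/(j-1)$. Subtract the response to these disturbances given by Lemma B.2 with $\mu=0$. The result is a trajectory from $x$, so
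$$|x|_P\le(1+\langle\theta\rangle^C\Gamma/j)\,|x|_{P_j}.$$
The claim follows from $1-(1+s)^{-2}\le2s$. ∎

### B.3 Systems with one weak mode

**Lemma B.4.** For every $a\ge n+1$, there is a family of systems $\theta(\omega,b)$, with $b\in\mathbb R^m$ and $|b|\le1$, that has the following properties.

- (a) For every measurable $f\ge0$,
$$\mathbb Ef(\theta_*)\ge e^{-Ca^2}\inf_\omega\int_{|b|\le1}f(\theta(\omega,b))\,db .$$
- (b) There are a unit vector $v$ and a number $\lambda\ge a$, depending only on $\omega$, such that
$$v^\top\theta(\omega,b)z=\lambda v^\top x+b^\top u,\qquad |(\theta(\omega,b)-\theta(\omega,0))z|\le2|b||u| .$$
- (c) For $b\ne0$, we have $c|b|^{-2}\le J(\theta(\omega,b))\le a^C|b|^{-2}$.

*Proof.* Let $A$ range over a ball around $\operatorname{diag}(a+1,1,2,\dots,n-1)$. The diagonal entries are at least one apart, so the radius can be chosen, depending only on $n$, with two properties. First, the eigenvalues $\lambda_i$ of $A$ are real and within $1/4$ of these entries. Second, the matrix $\mathsf V$ whose rows are the unit left eigenvectors $v_i^\top$ satisfies $|\mathsf V-I|\le1/2$.

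Parametrize $B$ by $b_i=B^\top v_i$, with $b_1=b$ and $1\le|b_i|\le2$ for $i\ge2$. Put $\omega=(A,b_2,\dots,b_n)$. The Jacobian and the volume of the range of $\omega$ are bounded below, and $|\theta|\le Ca$. This proves (a). Part (b) holds with $v=v_1$ and $\lambda=\lambda_1$.

A square-summable trajectory from $x$ satisfies $v^\top x=-\sum_{s\ge0}\lambda^{-s-1}b^\top u_s$. Hence $|x|_P\ge|v^\top x|/|b|$, which gives the lower bound in (c).

For a unit vector $q=\sum_iq_iv_i$, we have $q^\top A^jB=\sum_i\lambda_i^jq_ib_i^\top$. Inverting this Vandermonde system gives $|q_i||b_i|\le a^C|\mathcal C^\top q|$ for every $i$. Since $\max_i|q_i|\ge c$, we obtain $\Gamma\le a^C/|b|$. Lemma B.1(c) gives the upper bound in (c). ∎
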